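\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\err}{\boldsymbol{\Delta}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Scaling Law for Sparse Features}
\author{Claude}
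\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the overparameterized scaling law of Sous and Winer for regression on sparse inputs, including its leading constant. The proof rests on one observation: once the training inputs span the first few coordinates, a later coordinate is recovered from any example in which no other late coordinate is active. This yields matching bounds on the error in each coordinate, with no resolvents, no near-isometry approximation and no counting of co-activations. The same two lemmas extend the law down to the interpolation threshold and give the overparameterized side of the double-descent curve in closed form. A separate argument covers the underparameterized side, so the two-exponent law holds everywhere away from the threshold.
\end{abstract}

\section{Introduction}

The test loss of a large model often falls as a power of the number of parameters $N$ and of the number of training examples $D$ \citep{kaplan,hoffmann}. In the solvable model with dense Gaussian inputs, the two powers coincide \citep{maloney}. Sous and Winer \citep{sw} found that sparse inputs separate them. Their main result, the Overparameterized Scaling theorem, identifies the exponent $\alpha_D$ with which the loss of a wide model decays in $D$. The mechanism is that rare coordinates are missing from the training set.

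The variance carried by the missing coordinates is easy to compute. The work lies in showing that the trained model loses essentially nothing more. The derivation in \citep{sw}, the only one we know for this model, starts from a resolvent formula, replaces the Gram matrix of the embedding by the identity, and takes a ridgeless limit through a singular value decomposition. It then treats every observed coordinate as learned and evaluates the resulting integral. Coordinates that appear only together need not be learned, so a birthday estimate is added to account for them. Both the replacement and the birthday estimate are argued informally.

Here we count the examples in which a rare coordinate appears \emph{alone}, so that no collision ever has to be examined. Our contributions are the following.
\begin{itemize}[leftmargin=*,nosep]
\item We prove the theorem of \citep{sw}, with its constant and for all admissible exponents (Theorem~\ref{thm:over}(a)). The entire proof is Appendix~\ref{app:main}. It takes about a page and uses the mean of an inverse chi-square variable, a union bound and one integral.
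\item We show that the loss concentrates, and find its limit for every width a constant factor or more above the interpolation threshold (Theorem~\ref{thm:over}(b)).
\item We prove the companion law below the threshold (Proposition~\ref{prop:under}), which completes the two-exponent law. The proof of Theorem~\ref{thm:over} does not use it.
\end{itemize}

\paragraph{Related Work.}
The model, its exponents, the leading constant and the location of the threshold are due to \citep{sw}. Power laws for unseen mass are classical in occupancy theory \citep{karlin,ghp}. They become learning curves when a feature is assumed to be learned at first sight \citep{hutter,zhao}. Lemma~\ref{lem:isolate} justifies that assumption to leading order for the present model; its argument resembles one round of the peeling decoder for erasure codes \citep{luby}. Lemma~\ref{lem:embed} is known in substance from work on Gaussian random features and least-norm sketching \citep{jacot,cartis,bartan}, and we include its proof. On the underparameterized side, related width laws are known for dense inputs \citep{maloney,lin} and one-hot inputs \citep{enoch}. Our argument there adapts the head--tail comparison from randomized low-rank approximation \citep{hmt}, together with standard leave-one-out and symmetry steps.

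\section{Statement of Problem}

We recall the model of \citep{sw} and fix the sense in which limits are taken.

\subsection{Sparse Data and Random Features}

Fix $\alpha_1>0$ and $\alpha_2>-\alpha_1-1$, and put
\[
b=\alpha_1+1>1,\qquad s=\alpha_1+\alpha_2+1>0 .
\]
An input $\bx\in\mathbb{R}^M$ has independent coordinates. Coordinate $j$ is \emph{active} with probability $p_j=j^{-b}$. It then equals $\pm a_j$ with a fair sign, where $a_j=j^{-(\alpha_2+1)/2}$, and otherwise it is zero. The covariance $\Sigma$ is diagonal, with entries $\lambda_j=p_ja_j^2=j^{-s-1}$. The columns of $\bX\in\mathbb{R}^{M\times D}$ are $D$ independent inputs.

The label of $\bx$ is $\bw^\top\bx$, where the $w_j$ are i.i.d.\ with mean zero and variance one.\footnote{Centering is implicit in \citep{sw}, whose derivation and experiments use standard normal weights. We do not assume normality.} The embedding $\bu\in\mathbb{R}^{N\times M}$ has i.i.d.\ $\mathcal N(0,1/N)$ entries, and $\bX,\bu,\bw$ are independent. The trained readout $\bth^\star$ is the shortest minimizer of $\|\bX^\top(\bw-\bu^\top\bth)\|^2$.

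\subsection{Main Goals}

We seek the asymptotics of the population loss, written $\ell_{\mathrm{Bayes}}$ in \citep{sw}:
\[
\ell=\E_{\bx}\big[(\err^\top\bx)^2\big]=\sum_{j\le M}\lambda_j\Delta_j^2,
\qquad \err=\bw-\bu^\top\bth^\star .
\]
As in \citep{sw}, we let $N,D\to\infty$ with $M/\max\{N,D\}\to\infty$. The answers are expressed through
\[
\alpha_N=s,\qquad \alpha_D=\frac sb,\qquad A=\frac{\Gamma(\alpha_D)}{b},\qquad
K=\Gamma\Big(1-\frac1b\Big)D^{1/b}.
\]
We write $f\sim g$ if $f/g\to1$, and $f\asymp_{\Prob}g$ if both $f/g$ and $g/f$ are bounded in probability. Proofs are in the appendices.

\section{Scaling Asymptotics}

We first reduce the loss of a wide model to a question about the span of the training inputs. We then answer that question and state the resulting laws.

\subsection{Loss from Coordinates outside the Data Span}

Let $V$ be the column space of $\bX$ and let $r=\dim V\le D$. Let $P$ be the orthogonal projection onto $V$, and $Q=I-P$. Thus $Q_{jj}\in[0,1]$ is the squared distance from the coordinate vector $\be_j$ to $V$. Call $j$ \emph{seen} if it is active in some training input. An unseen $j$ has $Q\be_j=\be_j$, so
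\[
U:=\sum_{j\text{ unseen}}\lambda_j\ \le\ R:=\sum_{j\le M}\lambda_jQ_{jj}.
\]

\begin{lemma}[Effect of the Embedding]\label{lem:embed}
Condition on $\bX$ and $\bw$, and suppose $r\le N$. Then $\err$ has the law of $Q(\bw+\sigma\bz)$, where $\sigma^2=\|P\bw\|^2/\chi^2_{N-r+1}$ and $\bz$ is an independent standard Gaussian vector. In particular, if $r\le N-2$,
\begin{equation}\label{eq:factor}
\E[\ell\mid\bX]=\frac{N-1}{N-1-r}\,R .
\end{equation}
\end{lemma}

Sparsity enters through the fact that $\sum_jp_j<\infty$. The products $c_i=\prod_{l>i}(1-p_l)$, $i\ge1$, are therefore positive and increase to $1$. Set
\[
m=\lfloor D^{1/(2b)}\rfloor,\qquad c=c_m,\qquad \delta=m\,e^{-c_1\sqrt D}.
\]
Then $Dp_m\ge\sqrt D$, $c\to1$, and $\delta$ decays faster than any power of $D$.

\begin{lemma}[Recovery by Isolation]\label{lem:isolate}
For every $j\le M$,
\[
e^{-Dp_j/c}-\delta\ \le\ \Prob(j\text{ unseen})\ \le\ \E\,Q_{jj}\ \le\ e^{-cDp_j}+\delta .
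\]
\end{lemma}

\noindent\textit{Interpretation.} Up to a negligible error, co-activation costs no more than discarding a vanishing fraction of the data. The amplitudes $a_j$ play no role, so the case $\alpha_2<-1$, where they grow with $j$, needs no separate treatment.

\subsection{The Two-Exponent Law}

\subsubsection{Underparameterized Regime}

As in the appendix of \citep{sw}, this regime is defined by comparing $N$ with $K$, which is asymptotically the number of seen coordinates.

\begin{proposition}[Underparameterized Scaling]\label{prop:under}
If $\limsup N/K<1$, then $\ell\asymp_{\Prob}N^{-\alpha_N}$.
\end{proposition}

\subsubsection{Overparameterized Regime}

\begin{theorem}[Overparameterized Scaling]\label{thm:over}
Let $\alpha_1>0$ and $\alpha_1+\alpha_2+1>0$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $D/N\to0$, then
\[
\E\,\ell\ \sim\ AD^{-\alpha_D}
=\frac{1}{\alpha_1+1}\,\Gamma\Big(\frac{\alpha_1+\alpha_2+1}{\alpha_1+1}\Big)\,
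D^{-\frac{\alpha_1+\alpha_2+1}{\alpha_1+1}} .
\]
\item If $K/N\to\kappa\in[0,1)$, then $D^{\alpha_D}\ell\to A/(1-\kappa)$ in probability.
\end{enumerate}
\end{theorem}

Part (a) is the theorem of \citep{sw}, with the constant computed in their appendix. Part (b) removes the averaging and includes the intermediate widths between $K$ and $D$.

\begin{remark}[Bayes Optimality]
The labels are independent of the unseen weights, so every predictor has expected loss at least $\E U$. We prove $\E U\sim AD^{-\alpha_D}$. Hence no learning rule improves on the constant in (a).
\end{remark}

\begin{remark}[Mode of Convergence]
Part (b) cannot be stated in expectation. If $2\le N\le D+1$, the event $r=N-1$ has positive probability. Since $\E[1/\chi^2_2]=\infty$, Lemma~\ref{lem:embed} then gives $\E\,\ell=\infty$.
\end{remark}

Applying Proposition~\ref{prop:under} or Theorem~\ref{thm:over}(b) along subsequences on which $N/K$ converges in $[0,\infty]$ gives the combined law.

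\begin{corollary}[Two Exponents]\label{cor:two}
If $N/K$ stays bounded away from $1$, then
\[
\boxed{\ \ell\ \asymp_{\Prob}\ N^{-(\alpha_1+\alpha_2+1)}+D^{-(\alpha_1+\alpha_2+1)/(\alpha_1+1)}.\ }
\]
\end{corollary}

\section{Scaling Collapse and Double Descent}

Sous and Winer observed numerically that $N^{\alpha_N}\ell$ is a function of $\xi=D^{1/b}/N$, with a peak at $\xi_{\mathrm{crit}}=1/\Gamma(1-1/b)$. Theorem~\ref{thm:over}(b) identifies one branch of this function. If $D^{1/b}/N\to\xi\in(0,\xi_{\mathrm{crit}})$, then
\[
N^{\alpha_N}\ell\ \longrightarrow\ \frac{A\,\xi^{-\alpha_N}}{1-\xi/\xi_{\mathrm{crit}}}
\qquad\text{in probability.}
\]
The limit has a simple pole at $\xi_{\mathrm{crit}}$. Letting $\xi$ approach the pole slowly shows that the hypothesis of Corollary~\ref{cor:two} cannot be dropped.

\section{Conclusion}

Above the interpolation threshold, the embedding multiplies the loss by an explicit scalar. What remains is, to leading order, the variance of the unseen coordinates, because a rare coordinate that appears at all usually appears in isolation. These two facts give the data exponent, its constant and the overparameterized side of the peak.

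\paragraph{Limitations.}
Below the threshold we determine the order of the loss but not its constant, and we do not analyze the window $N/K\to1$. The arguments use a Gaussian embedding and noiseless labels. We do not address the results of \citep{sw} on gradient descent or nonlinear features.

\appendix

\section{Overparameterized Regime: The Main Proof}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Choose an orthonormal basis $\bv_1,\dots,\bv_r$ of $V$ with $P\bw=\|P\bw\|\bv_1$. The vectors $\bg_i=\bu\bv_i$ are independent $\mathcal N(0,I_N/N)$. A readout $\bth$ fits the training set exactly if and only if
\[
\bg_1^\top\bth=\|P\bw\|,\qquad \bg_2^\top\bth=\dots=\bg_r^\top\bth=0 .
\]
Let $d$ be the distance from $\bg_1$ to the span of $\bg_2,\dots,\bg_r$, so that $Nd^2$ has law $\chi^2_{N-r+1}$. Almost surely $d>0$, so the system is solvable, and its shortest solution has length $\|P\bw\|/d$. Thus $\sigma^2:=\|\bth^\star\|^2/N$ has the stated law.

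An exact fit means $\err\perp V$, so $\err=Q\bw-(\bu Q)^\top\bth^\star$. The readout is a function of $\bu P$, which is independent of $\bu Q$. Given $\bu P$, the last term is therefore $\mathcal N(0,\sigma^2Q)$. This proves the first claim. Since $\E[\sigma^2\mid\bX]=r/(N-r-1)$, it follows that $\E[\err\err^\top\mid\bX]=\big(1+\frac{r}{N-r-1}\big)Q$, which gives \eqref{eq:factor}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:isolate}]
For $j\le m$ the leftmost expression is at most $0$. For $j>m$ we have $1-p_j\ge c$, so
\begin{equation}\label{eq:unseen}
\Prob(j\text{ unseen})=(1-p_j)^D\ge e^{-Dp_j/(1-p_j)}\ge e^{-Dp_j/c}.
\end{equation}
The middle inequality holds because $Q_{jj}=1$ for unseen $j$.

For the last inequality, let $H$ be the event that each $i\le m$ is the \emph{largest} active coordinate of some training input. A given input has largest active coordinate $i$ with probability at least $c_ip_i\ge c_1p_m$. A union bound gives $\Prob(H^c)\le me^{-c_1Dp_m}\le\delta$. On $H$ these $m$ inputs form a triangular system with nonzero diagonal, so $\be_1,\dots,\be_m\in V$.

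Say that an input \emph{isolates} $j>m$ if $j$ is its only active coordinate beyond $m$. Each input does so with probability at least $cp_j$, so
\begin{equation}\label{eq:iso}
\Prob(\text{no training input isolates }j)\le e^{-cDp_j}.
\end{equation}
On $H$, subtracting the first $m$ coordinates from an isolating input shows that $\be_j\in V$. Hence, for every $j$, we have $\E\,Q_{jj}\le\Prob(\be_j\notin V)\le e^{-cDp_j}+\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:over}(a)]
The function $y\mapsto y^{-s-1}e^{-ty^{-b}}$ is unimodal on $(0,\infty)$. Its sum over the positive integers therefore differs from its integral by at most twice its maximum, which is $O(t^{-(s+1)/b})$. Substituting $v=ty^{-b}$, as in \citep{sw}, we get for $t\to\infty$
\begin{equation}\label{eq:F}
F(t):=\sum_{j\ge1}\lambda_je^{-tp_j}\ \sim\ \frac{t^{-s/b}}{b}\int_0^\infty v^{s/b-1}e^{-v}\,dv=At^{-\alpha_D}.
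\end{equation}
Multiply Lemma~\ref{lem:isolate} by $\lambda_j$ and sum over $j\le M$. Both $\delta\sum_j\lambda_j$ and $\sum_{j>M}\lambda_j=O(M^{-s})$ are $o(D^{-\alpha_D})$, so
\[
F(D/c)-o(D^{-\alpha_D})\le\E U\le\E R\le F(cD)+o(D^{-\alpha_D}).
\]
Since $c\to1$,
\begin{equation}\label{eq:UR}
\E U\sim\E R\sim AD^{-\alpha_D}.
\end{equation}
Finally, $r\le D=o(N)$, so the factor in \eqref{eq:factor} tends to $1$ uniformly in $\bX$.
\end{proof}

\section{Extension to the Interpolation Threshold}\label{app:ext}

Part (b) adds only laws of large numbers. Limits of random variables in this section are in probability. We use the weak law in the following form. Let $Y_j$ be i.i.d., integrable and independent of $\bX$. Let $\pi_j\ge0$ be functions of $\bX$ with $\sum_j\pi_j=1$ and $\sum_j\pi_j^2\to0$. Then $\sum_j\pi_jY_j\to\E Y_1$. For bounded $Y_j$ this is Chebyshev's inequality, and the general case follows by truncation in $L^1$.

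\begin{proof}[Proof of Theorem~\ref{thm:over}(b)]
\emph{The scalar $\sigma$.} Let $K_{\mathrm{seen}}$ and $K_{\mathrm{iso}}$ count the seen and the isolated coordinates, and put $G(t)=\sum_{j\le M}(1-e^{-tp_j})$. By \eqref{eq:unseen} and \eqref{eq:iso},
\[
G(cD)-m\le\E K_{\mathrm{iso}}\le\E K_{\mathrm{seen}}\le G(D/c)+m .
\]
The summand of $G$ is decreasing in $j$ and at most $\min\{1,tp_j\}$. So for $t\sim D$,
\[
G(t)=\int_0^\infty\big(1-e^{-ty^{-b}}\big)\,dy+O(1+DM^{1-b})=\Gamma(1-1/b)\,t^{1/b}+o(K).
\]
As $m=o(K)$, both means are asymptotic to $K$. The count $K_{\mathrm{seen}}$ is a sum of independent indicators, so $K_{\mathrm{seen}}/K\to1$. Markov's inequality for $K_{\mathrm{seen}}-K_{\mathrm{iso}}\ge0$ then gives
\begin{equation}\label{eq:Kiso}
K_{\mathrm{iso}}/K\to1 .
\end{equation}
On $H$, the space $V$ contains the isolated coordinate vectors and lies in the span of the seen ones. Hence
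\[
K_{\mathrm{iso}}\le r\le K_{\mathrm{seen}},\qquad
\sum_{j\text{ isolated}}w_j^2\le\|P\bw\|^2\le\sum_{j\text{ seen}}w_j^2 .
\]
Thus $r/K\to1$ and $\|P\bw\|^2/K\to1$. In particular $r\le N-2$ with probability tending to one. On that event Lemma~\ref{lem:embed} lets us take $\err=Q(\bw+\sigma\bz)$, and $\sigma^2\to\kappa/(1-\kappa)$.

\emph{Seen coordinates.} Given $\bX$, their contribution to $\ell$ has mean $\frac{N-1}{N-1-r}(R-U)$. By \eqref{eq:UR}, $\E[R-U]=o(D^{-\alpha_D})$. Markov's inequality shows that the contribution is $o_{\Prob}(D^{-\alpha_D})$.

\emph{Unseen coordinates.} The terms of $U$ are independent. Using \eqref{eq:F} with $2s+1$ in place of $s$,
\[
\operatorname{Var}U\le\E\sum_{j\text{ unseen}}\lambda_j^2\le\sum_j\lambda_j^2e^{-Dp_j}=O(D^{-2\alpha_D-1/b}).
\]
So $D^{\alpha_D}U\to A$, and the weights $\pi_j=\lambda_j/U$ on the unseen coordinates satisfy $\sum_j\pi_j^2\to0$. The weak law for $w_j^2$, $w_jz_j$ and $z_j^2$ now gives
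\[
D^{\alpha_D}\sum_{j\text{ unseen}}\lambda_j(w_j+\sigma z_j)^2
\ \longrightarrow\ A\Big(1+\frac{\kappa}{1-\kappa}\Big)=\frac{A}{1-\kappa}.\qedhere
\]
\end{proof}

\section{Underparameterized Regime}\label{app:under}

We control well-sampled coordinates by the training loss, and the others by a uniform bound on $\E\Delta_j^2$. We use one outside estimate \citep[Proposition~10.4]{hmt}. If $W$ is an $N\times n$ standard Gaussian matrix with $N\ge2$ and $n\ge N+4$, then the operator norm of its pseudoinverse satisfies
\begin{equation}\label{eq:hmt}
\Prob\Big(\|W^+\|\ge\frac{e\sqrt n}{n-N+1}\,t\Big)\le t^{-(n-N+1)}\qquad(t\ge1).
\end{equation}

\subsection{A Bound for Fixed Data}

Let $S=\bX\bX^\top/D$ have eigenvalues $\mu_1\ge\mu_2\ge\cdots$. For a fixed $\varepsilon>0$ put
\[
h=\lfloor N/2\rfloor,\qquad n=\lceil(1+\varepsilon)N\rceil,\qquad
\tau=\sum_{i>h}\mu_i,\qquad Z=\E[\err\err^\top\mid\bX].
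\]

\begin{lemma}[Error Covariance]\label{lem:cov}
If $\mu_{n+1}>0$ and $N$ is large enough in terms of $\varepsilon$, then
\[
\tr(SZ)\le C\tau,\qquad \|Z\|\le C\Big(1+\frac{\tau}{N\mu_{n+1}}\Big),
\]
where $C$ depends only on $\varepsilon$.
\end{lemma}

\begin{proof}
Condition on $\bX$. Since $\err$ is linear in $\bw$, the matrix $Z$ is unchanged if we take $\bw$ standard Gaussian. By rotation invariance we may work in an eigenbasis of $S$. Let $\bg_i$ now denote the columns of $\sqrt N\bu$. Then $\Delta_i=w_i-\bg_i^\top\bbeta^\star$, where $\bbeta^\star$ is the almost surely unique minimizer of
\[
L(\bbeta)=\sum_i\mu_i(w_i-\bg_i^\top\bbeta)^2 .
\]

\emph{Training loss.} Let $\bbeta_0$ be the shortest solution of $\bg_i^\top\bbeta=w_i$ for $i\le h$. As in the proof of Lemma~\ref{lem:embed}, $\|\bbeta_0\|^2$ is a ratio $\chi^2_h/\chi^2_{N-h+1}$ of independent variables, so $\E\|\bbeta_0\|^4\le C$. Given $\bbeta_0$, each residual with $i>h$ is $\mathcal N(0,1+\|\bbeta_0\|^2)$. Minkowski's inequality gives $(\E L(\bbeta_0)^2)^{1/2}\le C\tau$. In particular $\tr(SZ)=\E L(\bbeta^\star)\le C\tau$.

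\emph{Size of the readout.} Let $W=[\bg_1,\dots,\bg_n]$. By Pythagoras,
\[
L(\bbeta_0)\ge\sum_i\mu_i\big(\bg_i^\top(\bbeta^\star-\bbeta_0)\big)^2
\ge\mu_n\|W^+\|^{-2}\|\bbeta^\star-\bbeta_0\|^2 .
\]
Integrating \eqref{eq:hmt} gives $\E\|W^+\|^4\le CN^{-2}$. By Cauchy--Schwarz, $\E\|\bbeta^\star\|^2\le C(1+\tau/(N\mu_n))$.

\emph{Leaving one term out.} Let $\bbeta^{(i)}$ minimize $L$ with its $i$th term deleted. Deleting a weight does not increase $\tau$, and the $n$th largest remaining weight is at least $\mu_{n+1}$. The preceding steps therefore give $\E\|\bbeta^{(i)}\|^2\le C(1+\tau/(N\mu_{n+1}))$. Moreover,
\[
|\Delta_i|\le|w_i-\bg_i^\top\bbeta^{(i)}| .
\]
For $\mu_i>0$ this follows by adding the optimality inequalities for $\bbeta^\star$ and $\bbeta^{(i)}$, and for $\mu_i=0$ the two minimizers agree. Since $\bbeta^{(i)}$ is independent of $(w_i,\bg_i)$, we get $Z_{ii}\le1+\E\|\bbeta^{(i)}\|^2$.

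Finally, negating $(w_i,\bg_i)$ preserves $L$ and the joint law, and changes the sign of $\Delta_i$ alone. So $Z$ is diagonal in this basis, and $\|Z\|=\max_iZ_{ii}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:under}}

\begin{proof}
Passing to subsequences, assume $N/K\to\rho\in[0,1)$.

\emph{Lower bound.} Restrict $\bw$ and the rows of $\bu$ to the first $2N$ coordinates. The rows span a uniformly random $N$-dimensional subspace of $\mathbb{R}^{2N}$. The squared distance from the restricted $\bw$ to this subspace is $\sum_{j\le2N}w_j^2$ times a $\mathrm{Beta}(N/2,N/2)$ variable, which is $(1+o_{\Prob}(1))N$. Hence $\ell\ge(1+o_{\Prob}(1))N\lambda_{2N}$, and $N\lambda_{2N}=2^{-s-1}N^{-s}$.

For the upper bound we need three facts about $S$.

\emph{(i) Comparison with $\Sigma$.} Associate with $j\ge2$ the two inputs $\be_1\pm a_j\be_j$, and with $j=1$ the two inputs $\pm\be_1$. Each has probability at least $c_1p_j/4$, and the outer products of the two sum to at least $2a_j^2\be_j\be_j^\top$. Call $j$ \emph{good} if each of the two occurs at least $c_1Dp_j/8$ times in the training set, and \emph{bad} otherwise. Splitting the diagonal of $\Sigma$ accordingly, we get
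\[
S\succeq\tfrac{c_1}{4}\,\Sigma_{\mathrm{good}} .
\]
The Chernoff bound gives $\Prob(j\text{ bad})\le2e^{-c_1Dp_j/32}$. By \eqref{eq:F}, $\E\tr\Sigma_{\mathrm{bad}}\le2F(c_1D/32)=O(D^{-\alpha_D})$.

\emph{(ii) $\tau=O_{\Prob}(N^{-s})$.} The $h$ largest eigenvalues of $S$ sum to at least $\sum_{j\le h}S_{jj}$. So $\E\tau\le\sum_{j>h}\E S_{jj}=O(N^{-s})$.

\emph{(iii) For suitable constants $\varepsilon,\eta>0$, $\mu_{n+1}\ge\eta N^{-s-1}$ with probability tending to one.} If $\rho=0$, take $\varepsilon=1$. Then $Dp_{3N}\to\infty$, so only $o_{\Prob}(N)$ of the first $3N$ coordinates are bad. By (i), $\mu_{2N+1}\ge c_1\lambda_{3N}/4$ with probability tending to one.

If $\rho>0$, choose $\varepsilon$ with $(1+\varepsilon)\rho<1$. Let $J$ be the set of isolated coordinates in $[K/T,TK]$, for a constant $T$. At most $K/T$ coordinates lie below this interval. The number of seen coordinates above it has mean and variance at most $D\sum_{j>TK}p_j=O(T^{1-b}K)$. By \eqref{eq:Kiso}, which concerns the data alone, a large enough $T$ gives $|J|>n$ with probability tending to one. For $\bv$ supported on $J$, keeping one isolating input for each $j\in J$ gives
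\[
\bv^\top S\bv\ge\sum_{j\in J}\frac{a_j^2}{D}v_j^2=\sum_{j\in J}\frac{\lambda_j}{Dp_j}v_j^2\ge\eta N^{-s-1}\|\bv\|^2,
\]
because $j$, $N$ and $D^{1/b}$ are comparable on $J$. The Courant--Fischer theorem gives the claim.

\emph{Upper bound.} By (ii), (iii) and Lemma~\ref{lem:cov}, $\tr(SZ)=O_{\Prob}(N^{-s})$ and $\|Z\|=O_{\Prob}(1)$. By (i),
\[
\E[\ell\mid\bX]=\tr(\Sigma Z)\le\frac4{c_1}\tr(SZ)+\|Z\|\tr\Sigma_{\mathrm{bad}}
=O_{\Prob}\big(N^{-s}+D^{-\alpha_D}\big).
\]
Since $N=O(D^{1/b})$, this is $O_{\Prob}(N^{-s})$. Markov's inequality, applied given $\bX$, completes the proof.
\end{proof}

\end{document}
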